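# A Polylogarithmic Approximation Algorithm for a Single-Vehicle Inventory Routing Problem with Hard Capacities

Claude

*Autonomous unpublished manuscript*

We study the inventory routing problem in which one capacitated vehicle per period carries a product from a supplier with limited stock to customers with limited storage, under the maximum-level policy. Demand and production may vary over time, and both the supplier and the customers pay holding costs. For metric travel costs and integer quantities, we give a randomized algorithm whose expected cost is at most $(\log(4nHC))^{O(1)}$ times the optimum, where $n$ is the number of customers, $H$ the horizon, and $C$ the vehicle capacity. The algorithm violates no constraint, and its running time is polynomial in the binary length of the input. Its main component is a bicriteria algorithm for fixed-charge flows in networks defined by intervals. The exponent in the guarantee is large, so the result is of theoretical interest.

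*Key words*: inventory routing problem; maximum-level policy; approximation algorithm; worst-case analysis; fixed-charge network flow

## 1. Introduction

An inventory routing problem (IRP) asks when to serve each customer, how much to deliver, and which routes to drive (see Coelho et al. 2014 for a survey). A standard model is that of Archetti et al. (2007), which builds on Bertazzi et al. (2002). It has one capacitated vehicle, a storage limit at each customer, and a supplier that can ship only what it has produced. Archetti et al. (2012) designed a heuristic for this model that alternates tabu search with integer programs reassigning routes and customers to periods. They proved these programs NP-hard and reported average errors below 0.1% on benchmark instances. Their work leaves open what a polynomial-time method can guarantee on every instance.

The guarantees we know concern other models. Without capacities, Fukunaga et al. (2014) obtained a constant factor for periodic schedules, Nagarajan and Shi (2016) obtained $O(\log H/\log\log H)$ for polynomial holding costs, and Bosman and Olver (2020) obtained $O(\log\log\min\{n,H\})$. Jiao and Ravi (2019) treat capacitated vehicles on stars, with several trips allowed per period. Bertazzi et al. (2022) analyze matheuristics for a periodic split-delivery problem whose initial inventories are decisions. Hard capacities have been handled in lot sizing with a joint setup cost, where there is no routing (Levi et al. 2008, Li 2017).

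With hard capacities, moving one delivery can displace a long sequence of others, and each displacement may require a new visit. This is a fixed-charge flow problem. In general networks, such problems include the directed Steiner tree problem (see Chen et al. 2025). The usual recursive methods for that problem give a polynomial ratio in polynomial time, or a polylogarithmic ratio in quasi-polynomial time (Charikar et al. 1999).

We obtain a ratio polylogarithmic in $nHC$, in polynomial time, for the single-vehicle model with the maximum-level policy, metric travel costs, and integer quantities. To our knowledge, no such guarantee was known. Like Archetti et al. (2012), we repeatedly reassign deliveries to periods using an estimate of the routing cost. Our estimate can be charged to the optimum, and the resulting reassignment problem can be approximated.

We state the problem and the result in §2. In §3 we reduce the IRP to a flow problem on intervals, which we solve in §4. Conclusions are drawn in §5.

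## 2. Problem Description

A supplier $0$ serves customers $\mathcal M=\{1,\dots,n\}$ in periods $\mathcal T=\{1,\dots,H\}$. Let $\mathcal T'=\mathcal T\cup\{H+1\}$. In period $t$ the supplier produces $r_{0t}$ units, while customer $i$ receives $x_{it}$ units and consumes $r_{it}$. The starting inventories $B_1=B_0$ and $I_{i1}=I_{i0}\le U_i$ are given. Under the *maximum-level* (ML) policy the constraints are, for $i\in\mathcal M$ and $t\in\mathcal T$,

$$B_{t+1}=B_t+r_{0t}-\sum_i x_{it},\qquad \sum_i x_{it}\le\min\{C,B_t\},$$

$$I_{i,t+1}=I_{it}+x_{it}-r_{it}\ge0,\qquad 0\le x_{it}\le U_i-I_{it}.$$

In each period, one route leaves the supplier, visits all customers with $x_{it}>0$, and returns. Traveling from $i$ to $j$ costs $c_{ij}$. We minimize the cost of the routes plus $\sum_{t\in\mathcal T'}(h_0B_t+\sum_i h_iI_{it})$, and we denote the optimum by $z^*$.

We assume that the given quantities are nonnegative integers with $C\ge1$, that costs are nonnegative rationals, and that $c$ is symmetric and satisfies the triangle inequality. No relation between $h_0$ and the $h_i$ is assumed. Let
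$$\Gamma=\lceil\log_2(4nHC)\rceil .$$
The notation $\tilde O(\cdot)$ hides a factor $O(\Gamma^\gamma)$ for an absolute constant $\gamma$.

**THEOREM 1.** *Under these assumptions, there is a randomized algorithm for the single-vehicle IRP with the ML policy that runs in time polynomial in the binary length of the input. On every feasible instance it always returns a feasible solution, and the expected cost of that solution is $\tilde O(z^*)$.*

The policy matters. Under the *order-up-to-level* policy, each visit must fill the customer to $U_i$. Take $H=2$, $I_{i0}=r_{i1}=0$, $U_i=r_{i2}=w_i$, and $B_0=2C=\sum_i w_i$. This instance is feasible exactly when the $w_i$ can be partitioned into two sets of equal sum. Hence Theorem 1 has no analog for that policy unless P = NP.

## 3. FAIR—An Approximation Algorithm

We call the algorithm FAIR (flow augmentation for inventory routing). It builds a fractional delivery plan in small steps and forms the routes at the end. Feasibility of the instance is first checked by linear programming.

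**Algorithm 1** (FAIR)

> Sample a tree metric, and build the network $\mathcal G$ and a starting pseudoflow (§3.1).
> **while** the total excess $R$ is larger than $1/2$ **do**
> &emsp;Apply the *Activation* procedure to admit some optional deliveries (§3.2.2).
> &emsp;Apply the *Augmentation* procedure to reduce $R$ (§3.2.3).
> **end while**
> Apply the *Routing* procedure to choose the routes (§3.3).
> Compute the quantities by a minimum-cost flow.

### 3.1. Basic Ingredients

**Lots.** The total received by customer $i$ up to period $t$ must lie between
$$\underline X_{it}=\Big[\sum_{s\le t}r_{is}-I_{i0}\Big]^+\quad\text{and}\quad \overline X_{it}=\min\Big\{HC,\ U_i-I_{i0}+\sum_{s<t}r_{is}\Big\}.$$
For $1\le k\le\overline X_{iH}$, the $k$th unit therefore has a *window* $[a,b]$. Here $a$ is the first period with $\overline X_{ia}\ge k$, and $b$ is the first with $\underline X_{ib}\ge k$. If there is no such $b$, we set $b=H+1$ and call the unit *optional*. Assigning it to period $H+1$ means that it is not delivered. Optional units matter when $h_i<h_0$. Every assignment of units to periods in their windows respects both bounds.

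Units with the same customer and window form a *lot* $j$. It has window $[a_j,b_j]$, integer volume $d_j\ge1$, and the holding cost $h_j$ of its customer. There are at most $2nH$ lots, of total volume $D\le nHC$. We may assume $D\ge1$.

**The network $\mathcal G$.** There is a node with supply $d_j$ for each lot $j$, and there are nodes $v_t,v'_t$ for $t\in\mathcal T'$. The arcs are:

- $(j,v_t)$ for $t\in[a_j,b_j]$, with unit cost $h_j(b_j-t)$;
- $(v_t,v'_t)$, with cost 0, and with capacity $C$ if $t\le H$;
- $(v'_{t+1},v'_t)$ for $t\in\mathcal T$, with unit cost $h_0$.

For $t\le H$, the demands of $v'_1,\dots,v'_t$ add up to $\min\{D,B_0+\sum_{s<t}r_{0s}\}$. Node $v'_{H+1}$ has the demand that brings the total to $D$. We write $\xi_{jt}$ for the flow on $(j,v_t)$.

The flow on $(v'_{t+1},v'_t)$ equals the above minimum less the total delivered up to $t$. Its nonnegativity is thus the stock constraint of the supplier, and $B_{t+1}$ exceeds it by a nonnegative constant. Likewise, $I_{i,t+1}$ is a nonnegative constant plus the number of units of $i$ delivered by $t$ that have $b>t$. Hence feasible flows correspond to feasible delivery plans, and the inventory cost is the flow cost plus a nonnegative constant.

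**The tree.** Fakcharoenphol et al. (2004) show how to sample, in polynomial time, a weighted tree containing a given metric on $m$ points such that no distance decreases and each distance grows by an expected factor $O(\log m)$. This is our only random step. Root the tree at the supplier. For a set $S$ of lots, let $\tau(S)$ be the length of the smallest subtree containing the root and their customers. A route through these customers of cost at most $2\tau(S)$ is easily found.

The *tree cost* of a flow is its cost plus $\sum_{t\in\mathcal T}\tau(S_t)$, where $S_t=\{j:\xi_{jt}>0\}$. Let $\xi^*$, with sets $S^*_t$, be a feasible flow of minimum tree cost $Z^*$. By flow integrality we may take it integral. Since $\mathbb E[Z^*]=O(\Gamma)z^*$, it suffices to find a feasible flow of tree cost $\tilde O(Z^*)$.

The case $Z^*=0$ is a flow feasibility problem. Otherwise we try polynomially many powers of two as a guess $Z$ and keep the best result. We analyze the run with $Z^*\le Z\le2Z^*$.

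**Classes.** If $h_j>Z$, then $\xi^*$ sends all of lot $j$ to period $b_j$, so we reset $a_j=b_j$ and $h_j=0$. If $\tau(\{j\})>Z$, then $\xi^*$ does not deliver $j$, so we reset $a_j=b_j=H+1$ and move $j$ to the root.

Next, round each $h_j$ up to the form $2^kZ/(DH)$ with integer $k\ge0$. The flow cost of $\xi^*$ is then at most $3Z$. Let $\rho_j$ be $\tau(\{j\})$ rounded up to the form $2^kZ/H$ with integer $k\ge0$. Lots with the same pair $(h_j,\rho_j)$ form a *class* $\kappa$, of radius $\rho_\kappa$. There are $O(\Gamma^2)$ classes.

**Anchors.** We use a dyadic structure on time, as do Bosman and Olver (2020). The *peak* of an interval of $\mathcal T'$ is its unique period $t$ for which $H+1-t$ is divisible by the highest power of two. Period $H+1$ is the peak of every interval containing it. Let $P(t)$ be the set of peaks of intervals that contain $t$. Each power of two contributes at most one peak on each side of $t$, so $|P(t)|\le2\Gamma$.

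Let $m_j$ be the peak of $[a_j,b_j]$. For $t\in[a_j,b_j]$, the *anchor* $e_j(t)$ is the peak of $[a_j,t]$ if $t\le m_j$, and the peak of $[t,b_j]$ if $t\ge m_j$. Let $E_j(t)$ be the set of anchors $e_j(s)$ for $s$ between $m_j$ and $t$, inclusive. The definitions give the following properties.

- (A1) Period $t$ lies between $m_j$ and $e_j(t)$, and $m_j\in P(e_j(t))$.
- (A2) $E_j(t)\subseteq P(t)$.
- (A3) If $t'$ lies between $s$ and $t$, then $E_j(t')\subseteq E_j(s)\cup E_j(t)$.

By (A2) and (A3), a lot has at most $A=4\Gamma$ anchors. A *zone* of $j$ is a maximal interval $Y\subseteq[a_j,b_j]$ on which $e_j(t)$ and $\lceil\log_2(b_j-t+1)\rceil$ are constant. Both functions are monotone, so there are at most $2A$ zones. The set $E_j(t)$ is constant on a zone, and we write it as $E_j(Y)$.

**The starting pseudoflow.** A *pseudoflow* respects the arc capacities but may leave excesses and deficits at the nodes. We start with $\xi_{j,H+1}=d_j$ for optional lots and zero flow elsewhere. Excess occurs only at nonoptional lots and at $v_{H+1}$, and deficit only at the nodes $v'_t$. This remains true throughout. The total excess $R$ is initially $D$. Nonoptional lots are *active* from the start. An optional lot stays at period $H+1$ until it is activated.

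**Prices.** For each lot $j$ and each $e\in\mathcal T$ we keep a nondecreasing counter $y_{je}$, initially zero, such that
$$d_j\,y_{je}\ \ge\sum_{t:\,e\in E_j(t)}\xi_{jt}.\tag{1}$$
Let $\theta=1/(8A^2)$, $\sigma=\theta/(2\Gamma)$, and $F_{eq}=\{j:y_{je}\ge2q\sigma\}$ for $q=0,\dots,\Gamma$. For a tree edge $f$, let $l_f$ be its length and $J_f$ the set of lots below it. At the start of each iteration we set
$$\lambda_{je}=\sum_{f:\,j\in J_f}\ \sum_{q<\Gamma:\,j\in F_{eq}}\frac{l_f}{|F_{eq}\cap J_f|}.$$
Thus each set $F_{eq}$ shares every edge equally among its members below that edge.

**LEMMA 1.** (a) *For every set $S$ of lots, $\sum_{j\in S}\lambda_{je}\le\Gamma\tau(S)$.*

(b) *Suppose that no counter grows by more than $\sigma$ in an iteration. Let $\Pi$ be the sum, over all iterations and all $j,e$, of $\lambda_{je}$ times the growth of $y_{je}$. Then, at the end, $\sum_{e\in\mathcal T}\tau(F_{e\Gamma})\le2\Pi/\sigma$.*

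**PROOF.** For each $q$, the lots of $S$ pay at most $l_f$ for an edge $f$ of their subtree, and nothing for other edges. This gives (a).

For (b), let $n_q$ be the final size of $F_{eq}\cap J_f$, and suppose that $n_\Gamma\ge1$. A lot that ends in $F_{e,q+1}$ gains at least $\sigma$ during iterations that start with it in $F_{eq}$. The sets only grow, so the pair $(e,f)$ contributes at least $\sigma l_f\sum_{q<\Gamma}n_{q+1}/n_q$ to $\Pi$. Since $n_0\le2^\Gamma$, one of these ratios is at least $1/2$. □

### 3.2. Augmentation Phase

**3.2.1. An Interval Flow Problem.** An *interval network* has points $1,\dots,N$ and $L$ colors, two of which are called *source* and *sink*. Each point $p$ has:

- an input color other than sink, and an output color;
- a *range*, which is an interval of points containing $p$;
- a capacity $u_p>0$, a fixed cost $w_p\ge0$, and a unit cost $c_p\ge0$, all rational.

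There is an arc from $p$ to $p'$ when $p'$ lies in the range of $p$ and the input color of $p'$ is the output color of $p$. A *flow* is a weighted family of paths, each starting with input color source and ending with output color sink. Its value is the total weight. The *load* $f_p$ is the weight of the paths through $p$, and the cost is $\sum_{p:f_p>0}(w_p+c_pf_p)$.

**THEOREM 2.** *Let $\Lambda=L+\lceil\log_2N\rceil$. There is a deterministic polynomial-time algorithm that takes an interval network and rationals $R,Z>0$ and has the following property. If some flow of value $R$ has loads at most $u_p$ and cost at most $Z$, the algorithm returns a flow of value $R$ with loads $O(\Lambda^4)u_p$ and cost $O(\Lambda^{63})Z$.*

The proof is given in §4.

**3.2.2. The Activation Procedure.** For each class $\kappa$ and each $t\in\mathcal T$, consider the inactive lots of $\kappa$ with $a_j\le t$. We find a set of them with $\tau\le2Z$ whose volume is at least that of every such set with $\tau\le Z$. To do so, round the edge lengths down to multiples of $Z$ divided by the number of edges, and solve the resulting knapsack problem on the tree by dynamic programming.

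For $k=0,\dots,\Gamma-1$, let $t_{\kappa k}$ be the first $t$, if any, for which the volume found is at least $2^k$. Let $O_{\kappa k}$ be the corresponding set. We activate all the sets $O_{\kappa k}$.

**3.2.3. The Augmentation Procedure.** We encode the residual network of $\xi$ as an interval network. Its points form consecutive *blocks*, one for each $t\in\mathcal T'$. Each class is a color. The nodes $v_t$ share a color $V$, and the nodes $v'_t$ use two more colors according to the parity of $t$. Unless stated otherwise, costs are zero and the range of a point is its block. There are four kinds of points.

1. *Gates.* For each class $\kappa$, block $t$ has a point with input $\kappa$, output $V$, and capacity $R$. Its fixed cost is $\rho_\kappa$ if $t\le H$.
2. *Arcs.* Each residual arc among the nodes $v_t,v'_t$ gives a point in the block of its tail. Its colors are those of its tail and head, and its range consists of their blocks. Its capacity is the residual capacity, or $R$ if that is infinite. A forward arc keeps its unit cost.
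3. *Terminals.* A deficit at $v'_t$ gives a point in block $t$, with the color of $v'_t$ as input and with output sink. The excess at $v_{H+1}$ gives a point in block $H+1$, with input source and output $V$. The capacity is the deficit or the excess.
4. *Movers.* Let $j$ be active and let $Y$ be a zone of $j$. For each $s$ with $\xi_{js}>0$, block $s$ has a point with input $V$ and capacity $\xi_{js}$. Its range consists of the blocks of the smallest interval containing $s$ and $Y$. If $j$ has excess, one block of $Y$ also has a point with input source and capacity equal to the excess. Its range consists of the blocks of $Y$. All these points have the class of $j$ as output and have unit cost
$$h_j\max_{t\in Y}(b_j-t)+\frac1{d_j}\sum_{e\in E_j(Y)\cap\mathcal T}\lambda_{je}.\tag{2}$$

A mover of $j$ followed by a gate in block $t$ sends part of $j$ to period $t\in[a_j,b_j]$. Every path of a flow therefore gives a residual walk from an excess to a deficit. The network has polynomial size, and $\Lambda=O(\Gamma^2)$.

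**LEMMA 2.** *If its capacities are multiplied by $2\Gamma$, this network has a flow of value $R$ and cost $\tilde O(Z)$ that respects the capacities.*

**PROOF.** Decompose $\xi^*-\xi$ into simple residual paths from excesses to deficits and into cycles, and drop the cycles. The paths have weight $R$, respect the residual capacities, and use each forward arc at most as much as $\xi^*$ does.

First consider a step from a lot $j$ to $v_t$, where $j$ was active before this iteration. We represent it by the appropriate mover for the zone of $t$, followed by a gate in block $t$. The second term of (2) vanishes if $t=H+1$. Over all other such steps, (A2) and Lemma 1(a) bound its contribution by
$$\sum_{t\in\mathcal T}\ \sum_{e\in P(t)\cap\mathcal T}\ \sum_{j\in S^*_t}\lambda_{je}\le A\Gamma Z .$$

Every other passage through a lot has the form $v_{H+1}\to j\to v_t$ with $t\le H$ and $j\in S^*_t$. Fix a class $\kappa$, and lay these passages along a volume axis in nondecreasing order of $t$. Let piece 0 be $(0,2]$ and let piece $k\ge1$ be $(2^k,2^{k+1}]$.

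Suppose that a passage in piece $k$ ends at $t$. Then $\xi^*$ delivers from previously inactive lots of $\kappa$ that have $a_j\le t$ and total volume at least $2^k$. These lots have $\tau\le Z$, so $O_{\kappa k}$ exists and $t_{\kappa k}\le t$. We can thus send piece $k$ through the movers of the lots in $O_{\kappa k}$, in proportion to their volumes, to the same periods as before. Such a lot carries at most $2d_j$ for each $k$, and hence at most $2\Gamma\xi_{j,H+1}$ in total. Since $m_j=H+1$, we have $E_j(t)\subseteq E_j(t_{\kappa k})\subseteq P(t_{\kappa k})$. The second term of (2) therefore contributes at most $4A\Gamma Z$ for each pair $(\kappa,k)$.

Lots exchanged in this way have equal $h_j$ and $b_j$. All remaining unit costs thus total at most twice the flow cost of $\xi^*$. Finally, the gate for $\kappa$ in block $t\le H$ is used only if $S^*_t$ meets $\kappa$, and then $\rho_\kappa\le2\tau(S^*_t)+Z/H$. □

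Theorem 2 now returns a flow of value $R$ and cost $\tilde O(Z)$. Its loads are at most $K$ times the capacities in items 1–4, for a fixed integer $K=\tilde O(1)$. Let $\eta=\sigma/(2AK)$. The *Augmentation* procedure adds $\eta$ times this flow to $\xi$. It also raises $y_{je}$ by $\eta/d_j$ times the load of those movers of $j$ whose zone $Y$ has $e\in E_j(Y)$.

Each residual capacity, excess, or deficit is represented by at most $2A$ points, so none is exceeded. The movers of $j$ have total capacity at most $2Ad_j$, so no counter grows by more than $\sigma$. Property (A3) shows that (1) is maintained.

A mover in block $s$ can increase the holding cost only by moving flow to a period $t<s$. Then $t\ge\min Y$, and the first term of (2) covers the increase. This term also covers the holding cost for a mover with input source. The second term of (2) accounts for $\Pi$.

Each iteration multiplies $R$ by $1-\eta$, so there are at most $\lceil\Gamma/\eta\rceil=\tilde O(1)$ iterations. Put $F_e=F_{e\Gamma}=\{j:y_{je}\ge\theta\}$ for $e\in\mathcal T$, and let $F_{H+1}$ be the set of activated optional lots. Summing over the iterations and using Lemma 1(b), we have at the end:

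- (B1) The flow cost of $\xi$ is $\tilde O(Z)$.
- (B2) The sum of $\rho_\kappa$ over the pairs $(t,\kappa)$ with $t\in\mathcal T$ such that class $\kappa$ sends flow to $v_t$ is $\tilde O(Z)$.
- (B3) $\sum_{e\in\mathcal T'}\tau(F_e)=\tilde O(Z)$.

### 3.3. Routing Procedure

The pseudoflow may still spread a lot over many periods. We concentrate it using three classical devices: geometric grouping (Karmarkar and Karp 1982), the forest structure of basic transportation plans, and tour partitioning (Haimovich and Rinnooy Kan 1985).

**LEMMA 3.** *In polynomial time we can change the values $\xi_{jt}$ so that $\sum_{t\in\mathcal T}\tau(S_t)=\tilde O(Z)$. The outflow of each lot, the flow from each class to each $v_t$, and the flow cost are unchanged.*

**PROOF.** Lots of a class have equal $h_j$, so the statement on the cost follows from the two before it. We leave inactive lots alone.

A *package* consists of lots of one class, an amount for each of them, an interval contained in all their windows, and a distribution of the total amount over that interval. We first put all the flow of the active lots into packages.

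Divide the flow of each active lot $j$ into *portions* according to the anchor $e_j(t)$. A portion is *large* if it is at least $\theta d_j$, and *small* otherwise. If a large portion has anchor $e$, then $j\in F_e$. This follows from (1) for $e\le H$, and from the definition for $e=H+1$. By (A1), the large portions with the same class, peak $m_j=m$, and anchor $e$ form a package on the interval between $m$ and $e$. There are $\tilde O(1)$ such packages for each $e$.

Since $R\le1/2$, lot $j$ sends at least $d_j/2$. Its largest portion is thus at least $d_j/(2A)$, whereas its small portions total at most $d_j/(8A)$. Fix a package with peak $m$, and let $J$ be the set of lots whose largest portion it contains, with ties broken arbitrarily.

Consider the flow that the small portions of $J$ send to periods $t\ge m$. Lay it along an axis in nonincreasing order of period, and let $t(v)$ be the period at coordinate $v$. On a second axis, lay out $J$ in nonincreasing order of $b_j$, giving lot $j$ the length $d_j/(4A)$. We have
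$$v\le\sum_{j\in J:\ b_j\ge t(v)}\frac{d_j}{8A}.$$
Hence every lot that meets $(0,2v]$ on the second axis has $b_j\ge t(v)$.

Cut the first axis at the coordinates $2^k/(4A)$, $k\ge0$. Each of the $O(\Gamma)$ pieces forms a new package with the lots and amounts on the same stretch of the second axis. For a piece within $(v,2v]$, the interval $[m,t(v)]$ is valid. The first piece involves only the lot with the largest $b_j$, so it is valid too. The flow that the small portions send to periods before $m$ is treated symmetrically.

Each lot $j\in J$ gives at most $d_j/(2A)$ to the new packages. In the original package, we subtract this from its amount and add its small portions. The amounts stay nonnegative and keep their sum, so the distribution of that package need not change. We now have $\tilde O(H)$ packages, and by (B3) their values of $\tau$ total $\tilde O(Z)$.

For each class, the distributions form a transportation plan between packages and periods. Cancel cycles until its support is a forest. For a package with lot set $S$, order the lots along a tour of length $2\tau(S)$ of its subtree, and fill its periods one after another in this order. Each period receives one stretch of the tour, which a path of length at most $\rho_\kappa$ joins to the root. A package with $k$ periods thus adds at most $2\tau(S)+k\rho_\kappa$ to $\sum_t\tau(S_t)$.

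The number of edges in the forest is at most the number of packages plus the number of periods of $\mathcal T$ that the class uses. Since $\rho_\kappa\le2\tau(S)+Z/H$ for each package, the bound follows from (B2). □

**PROOF OF THEOREM 1.** Delete the arcs $(j,v_t)$ with $t\le H$ and $j\notin S_t$. Remove the excess at $v_{H+1}$ by reducing its inflow. What remains is a flow of value at least $D-1/2$ that exceeds no supply, demand, or capacity. By (B1), it costs $\tilde O(Z)$.

This flow is a convex combination of integral flows, each of value at most $D$. Those of value $D$ have total coefficient at least $1/2$, so one of them costs at most twice as much. A minimum-cost flow on the remaining arcs is therefore feasible and has tree cost $\tilde O(Z)$, as required in §3.1. □

## 4. Solving the Interval Flow Problem

We now prove Theorem 2. Apart from §3.2.1, the notation of §3 is not used. We may assume that $L=O(N)$ and that $\Lambda$ exceeds a sufficiently large absolute constant. Set
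$$\varepsilon=\Lambda^{-3},\qquad\delta=\Lambda^{-9},\qquad Q=\frac1{\varepsilon\delta^2}=\Lambda^{21},\qquad h=\max\{1,\lceil\log_\Lambda N\rceil\}\le\Lambda .$$
Scale the costs so that $Z=N/\varepsilon$, and add $1/\varepsilon$ to every fixed cost. Let $f$ be a flow as in the hypothesis. It now costs at most $2Z$, and we may assume that its paths are simple and its weights rational.

The algorithm is a recursion of depth $h$. Each level may multiply the running time by $\Lambda^{O(1)}$, because $\Lambda^{O(h)}$ is polynomial. The main task is to prevent the cost from being multiplied in the same way.

### 4.1. Jobs and Chains

Append empty positions so that there are $\Lambda^h$ positions. Divide them recursively into $\Lambda$ equal intervals, called *cells*. A cell of height 0 is a single position.

An *entry* of a cell $X$ consists of a color, a side (left or right), and a nonempty subinterval of $X$ that starts at that side. A path *meets* it if its first point lies in the subinterval and has that input color. An *exit* of $X$ consists of a color and a position outside $X$. A path meets it if its last point has that output color and has that position in its range.

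The *type* of an entry or exit is its color and its side. Within a type, an entry is *harder* if its subinterval is smaller, and an exit is harder if its position is farther away. A path in $X$ that meets an entry or exit also meets all easier ones.

A *job* $(X,a,b,g)$ consists of a cell, an entry, an exit, and a *size* $g>0$. A vector $x\ge0$ *serves* the job if some family of paths inside $X$ meets $a$ and $b$, has weight $g$, and has loads at most $x$. Extend the ranges of the points with output sink to position $\Lambda^h+1$, which creates no arc. A flow of value $R$ is then a family of paths for one job on the root cell, the *root job*.

Let $X$ have positive height. A *port* consists of a color, a side, and a position $p$ in a child $Y$ of $X$. It defines an entry of $Y$, whose subinterval runs from that side of $Y$ to $p$. It also defines an exit, with position $p$, of each child lying on that side of $Y$. Ports with the same color, side, and child form a *line*. A port is *deeper* if $p$ is farther from that side. A deeper port gives an easier entry and a harder exit.

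A *chain* for $(X,a,b)$ is a sequence of *links* $(Y_i,a_i,b_i)$, $i=1,\dots,m$, on children of $X$, such that:

- $a_1$ is the restriction of $a$ to $Y_1$, and $b_m=b$;
- for $i<m$, the exit $b_i$ and the entry $a_{i+1}$ are defined by ports of one line, and the port of $b_i$ is at least as deep.

Because ranges are intervals, any path for link $i$ can be followed by any path for link $i+1$.

**LEMMA 4.** *If $x^i$ serves $(Y_i,a_i,b_i,g)$ for each link of a chain, then the componentwise maximum $x=\max_i x^i$ serves $(X,a,b,g)$.*

**PROOF.** Let $S$ be a set of points with $\sum_{p\in S}x_p<g$. Each link has a path that avoids $S$. Together these paths form a walk that avoids $S$ and meets $a$ and $b$. The claim follows from the max-flow min-cut theorem. □

### 4.2. Two Recursive Procedures

We control the loads by a convex penalty, as in online routing (Aspnes et al. 1997). Let
$$\Phi_p(s)=\Big(1+\frac{\varepsilon s}{\Lambda u_p}\Big)^{\Lambda},\qquad\text{so that}\qquad \Phi_p''(s)\le\frac{\varepsilon}{u_p}\Phi_p'(s)\quad(s\ge0).\tag{3}$$
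The *charge* of $x$ against a background vector $z\ge0$ is
$$\Psi_z(x)=\sum_{p:\,x_p>0}\big(w_p+c_px_p+\Phi_p(z_p+x_p)-\Phi_p(z_p)\big).$$
It satisfies
$$\Psi_z(\max\{x,x'\})\le\Psi_z(x)+\Psi_z(x'),\qquad \Psi_z(x+x')\le\Psi_z(x)+\Psi_{z+x}(x').$$

Both procedures take a job, a background $z$, and a positive integer budget $B$. Each either fails or returns a vector that serves the job and has charge at most $B$. Success need not be monotone in the parameters. Binary search still has the property we need: if all values up to some degree of difficulty succeed, it finds a successful value that is at least as difficult.

**Procedure *Serve*.** Call *Series* with the same arguments, and return its answer if it succeeds. Otherwise compute $x^1,\dots,x^Q$ in turn. Vector $x^i$ is obtained from *Series* with size $g/Q$ and background $z+x^1+\dots+x^{i-1}$, by binary search for a small budget in $\{1,\dots,B\}$. Return the sum if all $Q$ vectors are found and the sum has charge at most $B$.

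**Procedure *Series*.** If $X$ has height 0, return the vector with value $g$ on its point, provided that the point exists, meets $a$ and $b$, and gives charge at most $B$.

Otherwise maintain *labels* (port, $x$, $\beta$). In a label, $x$ is the maximum of vectors serving an initial part of a chain that ends at the port, and $\Psi_z(x)\le\beta$. Process $\beta=0,1,\dots,B$ in order. The *starts* at $\beta$ are:

- the nonempty restrictions of $a$ to the children, with $x=0$;
- for each line, the deepest port having a label whose third component is at most $\beta$, with the vector $x$ of that label.

Each start gives an entry $a'$ of a child $Y$. For each start, each power of two $q\le B$ dividing $\beta$, and each $\beta'\in\{q,2q,\dots,2q/\varepsilon\}$ with $\beta+\beta'\le B$, do the following.

1. Call *Serve* on $(Y,a',b,g)$ with background $z$ and budget $\beta'$. If it returns $x'$, return $\max\{x,x'\}$.
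2. For each line whose ports define exits of $Y$, use binary search to find a deep port for which the same call succeeds with that exit in place of $b$. If one is found, with answer $x'$, create the label (port, $\max\{x,x'\}$, $\beta+\beta'$).

By Lemma 4, every returned vector serves its job.

**LEMMA 5.** (a) *Fix $z$, $g$, a chain for $(X,a,b)$, and numbers $M_i\ge1/\varepsilon$. Suppose that Serve succeeds with size $g$ on link $i$, and on every version of it with easier entry or exit, whenever the budget is at least $M_i$. Then Series succeeds on $(X,a,b,g)$ whenever $B\ge(1+2\varepsilon)\sum_iM_i$.*

(b) *A call with budget $B\le N\Lambda^{O(1)}$ takes polynomial time.*

**PROOF.** (a) Suppose that the procedure has not yet returned. We show by induction that, for $i<m$, it creates a label on the line of $b_i$ that is at least as deep as $b_i$ and has third component at most $(1+2\varepsilon)(M_1+\dots+M_i)$.

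Let $q$ be the largest power of two not exceeding $\varepsilon M_i$. Round the third component of the previous label (zero if $i=1$) up to a multiple $\beta$ of $q$. Round $M_i$ up to a multiple $\beta'$ of $q$. Then $\beta'\le2q/\varepsilon$, and the two roundings add at most $2\varepsilon M_i$. Some start at $\beta$ has an entry no harder than $a_i$, so step 2 creates the required label. For $i=m$, step 1 succeeds.

(b) Note that $\log B=O(\Lambda)$. There are $O(\Lambda^2)$ starts and lines. Each $q$ gives $O(B/q)$ values of $\beta$, and for each of these the values $\beta'$ add up to $O(q/\varepsilon^2)$. The budgets of the calls made directly by either procedure thus total at most $\Lambda^{O(1)}B$. Every call has budget at least 1, so there are at most $\Lambda^{O(h)}B=(N\Lambda)^{O(1)}$ calls. Each does polynomial work. □

Friggstad and Mousavi (2023) also use a cost estimate to bound the size of a recursion, for directed Steiner trees in planar graphs.

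### 4.3. Decomposing the Flow

This subsection is used only in the analysis. A *bundle* $\pi$ is a job, of size $g_\pi$, together with a family of simple paths in its cell that meet its entry and exit and have total weight $|\pi|\ge Qg_\pi$. The root bundle has the paths of $f$ and size $R/Q$. We construct the bundles of each height from those of the height above, in two steps.

The first step cuts the paths of a bundle into *segments*, the maximal subpaths inside one child, and collects them in groups. A path may cross between children very many times, so we bound the loss on cuts rather than on paths. Weighted paths may be split into copies throughout.

**LEMMA 6.** *Let $\pi$ be a bundle of positive height and weight $G$. There are disjoint groups of its segments, each of weight $\delta^2G$. Each group lies in one child and has an entry and an exit met by all its segments. Moreover, there is a random chain for $\pi$, with groups as links, in which each group $\omega$ occurs at most $|\omega|/((1-\varepsilon)G)$ times in expectation.*

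**PROOF.** Let $a$ and $b$ be the entry and exit of $\pi$. Form an auxiliary network whose nodes are the ports, the restrictions of $a$, and $b$. Regard each node of the last two kinds as a line by itself, so that there are $O(\Lambda^2)$ lines. The restrictions of $a$ are sources and $b$ is the sink. Join each port to the shallower ports of its line by arcs of infinite capacity.

When a path passes from one child to another, the position and input color of the new point and the side of arrival determine a port. Each segment thus becomes an arc, and these arcs carry a flow of value $G$. The source side of a finite cut contains an initial part of each line, in order of depth.

A group will consist of segments that share their start line and their end line. We regard it as an arc from their deepest start to their shallowest end, with capacity equal to its weight. These two nodes give its entry and exit. If all its segments cross a cut in the forward direction, so does the group.

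Fix a start line and an end line. Split their segments into atoms of equal weight, small enough that $\delta^2G$ is a whole number of atoms, and measure weight in atoms. There are at most $NG$ atoms. Order them by depth of start and, separately, by depth of end, breaking ties arbitrarily. The atoms that cross a finite cut form a *quadrant* $\mathcal D$: an initial part of the first order intersected with a final part of the second. We construct groups such that, for every quadrant, the groups contained in it have weight at least
$$\min\{|\mathcal D|,G\}-O(\Lambda\delta G).\tag{4}$$

Say that an atom *dominates* another if it is earlier in the first order and later in the second. A quadrant contains all dominators of its members. Discard every atom with at least $G$ dominators. If $\mathcal D$ contains a discarded atom, it contains one with no discarded dominator. Hence at least $\min\{|\mathcal D|,G\}$ atoms of $\mathcal D$ survive.

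Let $i$ and $j$ be the ranks of a survivor in the two orders, restricted to survivors. It has fewer than $G$ dominators, so $i\le j+G-1$. Define its *span* as $[i,\,j+2G-1]$. An integer $k$ lies in at most $2G$ spans, because the atoms with $j\le k-2G$ are all among those with $i\le k$.

Every span contains a multiple of $G$. Put each survivor in *bin* $k$, where $kG$ lies in its span and $k$ is divisible by the highest possible power of two. A bin has at most $2G$ atoms. Cut each bin, in the first order, into *runs* of $\delta G$ atoms, and drop the incomplete last run. Cut each run, in the second order, into groups of $\delta^2G$ atoms.

Write the survivors of a quadrant as $\{i\le i_0,\ j>j_0\}$, with $i_0$ at most the number of survivors. If $j_0<i_0-G$, raise $j_0$ to $i_0-G$, which leaves at least $G$ atoms. Now the spans of all these atoms contain $i_0$. They therefore lie in $O(\log(N+2))=O(\Lambda)$ bins, at most two for each power of two. In each bin we lose at most the incomplete run, one run divided by $i_0$, and one group per run divided by $j_0$. This is at most $4\delta G$ atoms, which proves (4).

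Segments of weight at least $G$ cross every finite cut. Summing (4) over the $O(\Lambda^4)$ pairs of lines, we see that groups of weight at least $G-O(\Lambda^5\delta G)\ge(1-\varepsilon)G$ cross it. The groups and the infinite arcs thus support a flow of value $(1-\varepsilon)G$. Decompose it into paths, and choose one with probability proportional to its weight. This path is the required chain. □

Groups are lighter than the bundles they come from. If we compensated by dividing all sizes by $Q$ at every level, a fixed cost could be paid $Q^h$ times. The second step avoids this. Segments that share a heavily loaded point can exchange their parts before and after it, and so can be merged into heavy bundles. Sizes are reduced only for a remainder whose load is small at every point. The shift between neighboring slices below is the linear grouping of Fernandez de la Vega and Lueker (1981).

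**LEMMA 7.** *Consider the groups in a cell $Y$ that come from bundles of size $g$ in our construction, and let $F_p$ be their total load. There are bundles in $Y$, of sizes $g$ and $g/Q$, with the following properties.*

(a) *At least a fraction $1-\varepsilon$ of each group is assigned to bundles whose entry and exit are at least as hard as its own. No bundle is assigned more than its weight.*

(b) *The total load of the new bundles at $p$ is at most $(1+O(1/\Lambda))F_p$. Their total weight is at most twice that of the groups.*

(c) *The bundles of size $g/Q$ have total load $O(\Lambda^{40})g$ at each point.*

**PROOF.** Give each segment the entry and exit of its group. Treat each of the at most $4\Lambda^2$ pairs of types separately. Put its segments in a pool, and let $W=2Qg/\varepsilon^5=2\Lambda^{36}g$.

We work in rounds. In a round, as long as the pool has load at least $W$ at some point, remove a *cluster* of weight $W$ consisting of segments through that point, its *pivot*. Then *set aside* the rest of the pool permanently.

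In a cluster, let $\mathcal A_0$ be the segments of total weight $\varepsilon W$ with the hardest entries. Let $\mathcal B_0$ be those of total weight $\varepsilon W$ with the hardest exits. The segments of $\mathcal A_0\cup\mathcal B_0$ go to the pool of the next round. The others form the *core*, of weight $W'\ge W/2$. Let $q=\varepsilon^{-2}$. Cut the core into slices $\mathcal A_1,\dots,\mathcal A_q$ of equal weight, from hardest to easiest entry. Cut it likewise into $\mathcal B_1,\dots,\mathcal B_q$ by exit.

For $1\le i,j\le q$, create a bundle of size $g$ and weight
$$|\mathcal A_i\cap\mathcal B_j|+\varepsilon W'/q^2\ \ge\ Qg,$$
and assign $\mathcal A_i\cap\mathcal B_j$ to it. Its paths are distributed as follows. Choose a segment of $\mathcal A_{i-1}$ and one of $\mathcal B_{j-1}$, each in proportion to weight. Follow the first up to the pivot and the second after the pivot, and delete any cycles. The entry of the bundle is the easiest one in $\mathcal A_{i-1}$, and its exit is the easiest one in $\mathcal B_{j-1}$. All its paths meet these, and they are at least as hard as those of the assigned segments.

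For fixed $i$, these bundles have total weight $(1+\varepsilon)W'/q$, and the same holds for fixed $j$. Each part of a core segment is therefore used with at most $1+\varepsilon$ times its weight. Each part of a segment in $\mathcal A_0\cup\mathcal B_0$ is used with at most $2\varepsilon$ times its weight.

We next count the rounds. A path has at most $N$ segments, so by (b) at the heights above, the first pool has weight at most $(2N)^hR$. Also $W\ge g\ge R/Q^h$. Each round multiplies the weight of the pool by at most $2\varepsilon$. There are thus $O(h^2)=O(\Lambda^2)$ rounds.

Finally, consider the set-aside part of a group $\omega$. If its weight is less than $\varepsilon|\omega|$, drop it. Otherwise its weight is at least $\varepsilon\delta^2Qg=g$. We then make it a bundle of size $g/Q$, with the entry and exit of $\omega$, and assign it to itself. This gives (a).

Over all rounds, each part of a segment is used with at most $1+\varepsilon+O(\varepsilon\Lambda^2)$ times its weight. The new bundles weigh at most $1+\varepsilon$ times the weight assigned to them. This gives (b). For each pair of types and each round, the segments set aside have load less than $W$ at every point. This gives (c). □

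Apply Lemmas 6 and 7 from the root down. Call the bundles of height 0 *leaves*, and let $p(\ell)$ be the point of a leaf $\ell$. By Lemma 7(b) and $h\le\Lambda$,
$$\sum_{\ell:\,p(\ell)=p}|\ell|=O(f_p).\tag{5}$$

Now consider, at each height, the sum over all bundles of their load at $p$ divided by their size. At the root this sum is at most $Q$. One level multiplies it by at most $1+O(1/\Lambda)$. It also adds $O(\Lambda^{40})Q$ for each of the at most $h$ sizes present. After $h$ levels,
$$\sum_{\ell:\,p(\ell)=p}|\ell|/g_\ell=O(\Lambda^{63}).\tag{6}$$
By (5), this sum is zero when $f_p=0$.

### 4.4. Performance Analysis

For a bundle $\pi$ of positive height, draw the chain of Lemma 6. For each group in it, draw a bundle in proportion to the weight assigned in Lemma 7(a). Let $\alpha(\pi,\pi')$ be the expected number of times $\pi'$ is drawn. The two lemmas give
$$\sum_\pi|\pi|\,\alpha(\pi,\pi')\le(1-\varepsilon)^{-2}|\pi'|.$$
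Continue the drawing down to the leaves, and let $\alpha(\pi,\ell)$ be the expected number of occurrences of $\ell$. A leaf produces only itself. By induction on the height,
$$|\pi|\,\alpha(\pi,\ell)\le(1-\varepsilon)^{-2h}|\ell|\le2|\ell|.\tag{7}$$

Define the *rate* of $\pi$ against $z$ as
$$V_\pi(z)=\sum_\ell\alpha(\pi,\ell)\Big(\frac{w_{p(\ell)}}{g_\ell}+c_{p(\ell)}+\Phi'_{p(\ell)}(z_{p(\ell)})\Big).$$
At positive height, $V_\pi=\sum_{\pi'}\alpha(\pi,\pi')V_{\pi'}$. At least one leaf is always drawn, and sizes never increase, so $g_\pi V_\pi(z)\ge1/\varepsilon$. Moreover, (3), (5), (7), and $f_p\le u_p$ give
$$|\pi|\big(V_\pi(z+x)-V_\pi(z)\big)\le\sum_pO(u_p)\big(\Phi_p'(z_p+x_p)-\Phi_p'(z_p)\big)\le K_1\varepsilon\,\Psi_z(x)\tag{8}$$
for an absolute constant $K_1$.

**LEMMA 8.** *There is an absolute constant $K_2$ such that, with $\mu=1+K_2\varepsilon$, the following holds. Let $\pi$ be a bundle of height $d$, and let $z\ge0$. Consider any entry and exit of its cell that are no harder than those of $\pi$.*

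(a) *Series succeeds with size $g_\pi$ if $B\ge\mu^{2d+1}g_\pi V_\pi(z)$.*

(b) *Serve succeeds with size $g\in\{g_\pi,Qg_\pi\}$ if $B\ge\mu^{2d+2}gV_\pi(z)$.*

**PROOF.** We use induction on $d$. Since $\Lambda$ is large, $\mu^{2h+2}\le2$.

(a) If $d=0$, then $g_\pi\le|\pi|=O(u_p)$ by (5). By (3),
$$\Phi_p(z_p+g_\pi)-\Phi_p(z_p)\le e^{O(\varepsilon)}g_\pi\Phi_p'(z_p).$$
The charge is thus at most $\mu g_\pi V_\pi(z)$ if $K_2$ is large enough.

If $d>0$, some outcome $\pi_1,\dots,\pi_m$ of the drawing has $\sum_iV_{\pi_i}(z)\le V_\pi(z)$. In its chain, replace the first entry and the last exit by those of the given job. Link $i$ is no harder than $\pi_i$, and $g_\pi\in\{g_{\pi_i},Qg_{\pi_i}\}$. Apply Lemma 5(a) with $M_i=\mu^{2d}g_\pi V_{\pi_i}(z)$, using (b) at height $d-1$.

(b) For $g=g_\pi$ this follows from (a). Let $g=Qg_\pi$, so that $g\le|\pi|$. Put
$$\bar V=(1+2K_1\varepsilon)V_\pi(z),\qquad M=\lceil\mu^{2d+1}g_\pi\bar V\rceil .$$
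The rounding costs a factor of at most $1+\varepsilon$. Hence, for $K_2$ large enough,
$$QM\le\mu^{2d+2}gV_\pi(z)\le\min\{B,\ 2|\pi|V_\pi(z)\}.$$

Suppose that $x^1,\dots,x^{i-1}$ were found with budgets at most $M$. Their sum $x$ has $\Psi_z(x)\le QM$, so (8) gives $V_\pi(z+x)\le\bar V$. By (a), every budget from $M$ to $B$ succeeds against the background $z+x$. Thus $x^i$ is also found with a budget at most $M$. The final sum has charge at most $QM\le B$. □

**PROOF OF THEOREM 2.** Let $\pi$ be the root bundle, so that $|\pi|=Qg_\pi=R$. Since $\Phi_p'(0)=\varepsilon/u_p$, (5)–(7) give
$$RV_\pi(0)\le O(\Lambda^{63})\sum_{p:\,f_p>0}w_p+O(1)\sum_pc_pf_p+O(\varepsilon N)=O(\Lambda^{63})Z.$$
By Lemma 8(b), *Serve* succeeds on the root job with background 0 and a budget $B=O(\Lambda^{63})Z=O(\Lambda^{66}N)$. By Lemma 5(b), it runs in polynomial time.

The returned vector $x$ satisfies $\Phi_p(x_p)\le B+1=2^{O(\Lambda)}$. Hence $x_p=O(\Lambda/\varepsilon)u_p=O(\Lambda^4)u_p$. A maximum-flow computation with capacities $x$ gives a flow of value $R$ and cost at most $B$. □

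All entries of $x$ are integer multiples of $R/Q^{h+1}$, and the path weights can be chosen in the same way. Each iteration of FAIR therefore adds only polynomially many bits to the numbers it stores.

## 5. Conclusions

For metric travel costs and integer quantities, the single-vehicle IRP with the ML policy can be approximated in polynomial time within an expected factor polylogarithmic in $nHC$. The vehicle capacity, the storage limits, and the stock of the supplier are all respected exactly. Under the order-up-to-level policy, even feasibility is NP-hard to decide, so the two policies studied by Archetti et al. (2012) differ sharply in the worst case.

We made no attempt to reduce the exponent, and FAIR is not meant to compete with heuristics in practice. We leave open the best possible ratio, whether the dependence on $\log C$ can be removed, and whether a similar guarantee holds for a fleet of vehicles.
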